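\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,enumitem}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\T}{\mathbb{T}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\U}{\mathcal{U}}
\newcommand{\V}{\mathcal{V}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\one}{\mathbf{1}}
\newcommand{\eps}{\varepsilon}
\newcommand{\dt}{\Delta t}
\newcommand{\bchi}{\bar\chi}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\DeclareMathOperator{\clip}{clip}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\sgn}{sgn}
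\DeclareMathOperator{\dv}{div}

\title{Sharp Accuracy Barriers for $L^1$-Stable Learned\\ Time-Stepping Operators of Conservation Laws}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Neural networks are increasingly used as time-stepping operators for evolutionary partial differential equations. For an inviscid scalar conservation law the exact operator is a contraction in $L^1$, and one would like a learned model to inherit this stability. We determine what it costs. We consider all models that have Lipschitz constant $1+\mathcal O(\dt)$ in $L^1$ and are consistent on constant states. The encoder may be any continuous map, and the network and decoder are arbitrary. For every nonconstant flux in $d$ dimensions and small time steps, accuracy $\eps$ on Lipschitz solutions requires encoding dimension of order $\eps^{-(d+1)}$, although $\eps^{-d}$ numbers suffice to describe the solution. An exactly contractive ReLU network attains this order. For contractive models on arbitrarily smooth solutions the optimal order is $\eps^{-d}$. Hence Godunov's first-order barrier, and in one dimension the optimality of Kuznetsov's half-order rate, hold for every choice of encoder and decoder. We also find the exact gain from large time steps, for all fluxes on smooth data and for fluxes with a sonic point on Lipschitz data.
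\end{abstract}

\section{Introduction}
Scalar conservation laws are the basic model of nonlinear wave propagation. On the torus $\T^d=\R^d/\Z^d$ they take the form
\begin{equation}\label{eq:pde}
\partial_t u+\dv f(u)=0,\qquad u(\cdot,0)=u^0 .
\end{equation}
The entropy solution operator is a contraction in $L^1$ \cite{Kru}. A conservative scheme has the same property exactly when it is monotone \cite{CT}, and monotone schemes pay for it in accuracy. They are at most first-order accurate on smooth solutions \cite{God,HHL}. For data of bounded variation they converge with order $1/2$ \cite{Kuz}, and this order is sharp for linear \cite{TT} and convex \cite{Sab} fluxes. See \cite{RSS} for optimality in the Wasserstein distance.

Learned time-stepping operators offer much more freedom. They have the form $\Phi=D\circ\Gamma\circ E$, where an encoder $E$ reduces the state to $m$ numbers, a network $\Gamma$ advances them, and a decoder $D$ returns a function. Recent work builds conservation into such models \cite{Baba,WST} and proves approximation results for their iterates in the case of monotone semigroups \cite{BSS}. Chen, Krishnan and Yang \cite{CKY} bound the generalization error of learned time steps for reaction--diffusion equations, forced parabolic equations and viscous conservation laws by polynomials in $m$. They leave the inviscid case open, and ask whether suitable encoders and decoders allow a model to keep the $L^1$ contraction. A monotone grid scheme can itself be read as such a model. The substance of the question is therefore whether a better encoding gives stability without the classical loss of accuracy.

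The classical barriers do not decide this. They concern local schemes on a fixed grid, whereas a learned operator may be nonlocal and its encoding nonlinear. Nonlinear reconstruction is known to help for transport problems \cite{LMHM}. Lower bounds from nonlinear widths \cite{DHM,CDPW} do cover nonlinear encoders, but they measure only the size of the data class and give $m\gtrsim\eps^{-d/s}$ for smoothness $s$. There is a further difficulty. An iterated model acts on its own outputs, which need only lie within $\eps$ of the solution. It could use this margin to store a clock or a moving mesh, and so keep its one-step errors from accumulating. For this reason neither truncation errors nor one-step saturation theorems of Korovkin type \cite{Kor} give the answer.

\textbf{Main Contributions:} We determine, up to constants, the smallest encoding dimension with which a stable model reaches accuracy $\eps$ over a fixed time interval before shocks form:
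\[
\underbrace{\eps^{-d}\min\{\dt^{-1/2},\eps^{-1}\}}_{\text{Lipschitz data (Theorem \ref{thm:lip})}}
\qquad\text{and}\qquad
\underbrace{\min\{(\eps\dt)^{-d/2},\eps^{-d}\}}_{\text{smooth data (Theorem \ref{thm:smooth})}} .
\]
The first lower bound allows the Lipschitz constant $1+\mathcal O(\dt)$. It holds for every nonconstant flux if $\dt\le\eps^2$, and for all small $\dt$ if the flux has a sonic point, as in Burgers' equation. The second concerns contractions. Both hold on average over an explicit distribution of initial conditions. They apply regardless of the size of the network, the number of samples and the training method.

For small steps, stability on Lipschitz data thus costs one additional space dimension. When $d=1$, no encoding improves on classical monotone schemes. When $d\ge2$, the optimal count $\eps^{-(d+1)}$ is smaller than the count $\eps^{-2d}$ given by Kuznetsov's estimate on a uniform grid, and we attain it with a new monotone scheme.

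The lower bounds start from Brenier's $L^2$ formulation of entropy solutions \cite{Br09}, which we apply to the learned operator. The Jacobian of the resulting map defines a random particle, analogous to a second-class particle in an interacting particle system \cite{Lig}. Accuracy over many steps forces this particle to move very precisely, in coordinates built from the model's own outputs. A Jacobian coming from $m$ latent variables can resolve only a limited number of positions, and comparing the two facts bounds $m$ from below.

\textbf{Organization:} Section \ref{sec:form} gives the setting and states the theorems. Section \ref{sec:lift} constructs the particle. Sections \ref{sec:smooth} and \ref{sec:lip} treat smooth and Lipschitz initial conditions. Section \ref{sec:concl} discusses the remaining questions.

\section{Problem Formulation}\label{sec:form}
We write $\|\cdot\|_p$ for $L^p$ norms, $|\cdot|$ for Euclidean norms and Lebesgue measure, and $\clip$ for pointwise truncation to $[0,1]$. The positive constants $c,C$ may change from line to line.

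\subsection{Problem}
Let $f\in C^2([0,1];\R^d)$, let $\U=\{u\in L^1(\T^d):0\le u\le1\}$, and let $S_t:\U\to\U$ be the entropy solution operator of \eqref{eq:pde}. For an integer $s\ge1$, the initial conditions are taken from the compact set
\[
\K_s=\{u\in\U:\ \|\nabla^i u\|_\infty\le1\ \text{ for }1\le i\le s\}.
\]
Fix $T\in(0,1]$ with $T\|f''\|_\infty\le1/4$. For $u\in\K_1$ and $t\le T$, the method of characteristics shows that $S_tu$ is $\frac43$-Lipschitz and that
\begin{equation}\label{eq:char}
S_tu(x)\ \text{ is the zero of the strictly decreasing function }\ \lambda\mapsto u(x-tf'(\lambda))-\lambda .
\end{equation}
A \emph{model of encoding dimension $m$} is a map
\[
\Phi=D\circ\Gamma\circ E,\qquad E:L^1(\T^d)\to\R^m,\quad \Gamma:\R^m\to\R^m,\quad D:\R^m\to L^1(\T^d),
\]
with $E$ continuous. Nothing is required of $\Gamma$ or $D$ separately. Given a step $\dt$ and a tolerance $\eps$, the aim is to approximate $S_{j\dt}$ by the iterate $\Phi^j$.

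\subsection{Assumptions}
\begin{assumption}[Stability]\label{as:stab}
For a fixed $L\ge0$ and all $u,v\in L^1(\T^d)$,
\[
\|\Phi u-\Phi v\|_1\le(1+L\dt)\|u-v\|_1 .
\]
\end{assumption}
\begin{assumption}[Consistency on constant states]\label{as:cons}
$\|\Phi b-b\|_1\le\eps\dt$ for every constant $b\in[0,1]$.
\end{assumption}
The usual proof of a global error bound $\mathcal O(\eps)$ combines Assumption \ref{as:stab} with a one-step error $\eps\dt$ along the entire solution. Assumption \ref{as:cons} asks for this accuracy only on constants. It holds with zero error for any flux-form update of cell averages with a consistent numerical flux. We call a model \emph{contractive and consistent} if it satisfies Assumption \ref{as:stab} with $L=0$ and fixes every constant in $[0,1]$.

\subsection{Global Error}
For a probability measure $\gamma$ on $\U$, define
\[
\mathcal E(\Phi;\gamma)=\max_{1\le j\le T/\dt}\ \E_{u\sim\gamma}\|\Phi^ju-S_{j\dt}u\|_1 .
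\]

\begin{theorem}[Lipschitz data]\label{thm:lip}
Let $f$ be nonconstant. There are $c,C>0$, depending only on $d,f,T,L$, such that the following holds for $0<\eps,\dt\le c$, with
\[
m_1=\eps^{-d}\min\{\dt^{-1/2},\eps^{-1}\}.
\]
\begin{enumerate}[label=(\alph*)]
\item Suppose that $\dt\le\eps^2$, or that $f'$ vanishes at some point of $[0,1]$. There is a probability measure $\gamma$ on $\K_1$ such that every model satisfying Assumptions \ref{as:stab}--\ref{as:cons} and $\mathcal E(\Phi;\gamma)\le\eps$ has $m\ge c\,m_1$.
\item There is a contractive and consistent model with $m\le Cm_1$ and $\mathcal E(\Phi;\gamma)\le\eps$ for every $\gamma$ on $\K_1$. Its encoder takes cell averages, its decoder is piecewise constant, and $\Gamma$ is a ReLU network with one hidden layer.
\end{enumerate}
\end{theorem}

\begin{theorem}[Smooth data]\label{thm:smooth}
Let $f\in C^3$, $s\ge2$ and $L=0$. There are $c,C>0$, depending only on $d,f,T,s$, such that the following holds for $0<\eps,\dt\le c$, with
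\[
m_2=\min\{(\eps\dt)^{-d/2},\eps^{-d}\}.
\]
\begin{enumerate}[label=(\alph*)]
\item There is a probability measure $\gamma$ on $\K_s$ such that every model satisfying Assumptions \ref{as:stab}--\ref{as:cons} and $\mathcal E(\Phi;\gamma)\le\eps$ has $m\ge c\,m_2$.
\item There is a contractive and consistent model with $m\le Cm_2$ and $\mathcal E(\Phi;\gamma)\le\eps$ for every $\gamma$ on $\K_s$.
\end{enumerate}
\end{theorem}

\begin{remark}
The barriers are caused by stability in $L^1$. For linear advection, the exact evolution of a truncated Fourier series fixes constants, is a contraction in $L^2$, and reaches accuracy $\eps$ on $\K_s$ with $m=\mathcal O(\eps^{-d/s})$ for every $\dt$.
\end{remark}

\begin{remark}\label{rem:shock}
The lower bounds remain true for longer times and larger data classes. In particular they apply to data of bounded variation and to solutions with shocks. For $d=1$ and $\dt\le\eps^2$, Kuznetsov's estimate \cite{Kuz} gives the matching upper bound $m=\mathcal O(\eps^{-2})$ in that setting too.
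\end{remark}

\begin{remark}
The side condition in Theorem \ref{thm:lip}(a) cannot be dropped. For $\partial_tu+\partial_xu=0$ and $\dt=\eps=1/m$, shifting $m$ cell averages by one cell has error at most $\eps$, while $m_1=\eps^{-3/2}$.
\end{remark}

\section{Stable Operators and Their Lifts}\label{sec:lift}
In this section $c$ and $C$ depend only on $d$.

\subsection{Normalization}
\begin{definition}
A map $\Psi:\U\to\U$ is an \emph{$(m,\eta)$-map} if it is $(1+\eta)$-Lipschitz in $L^1$, moves each constant by at most $\eta$ in $L^1$, and factors through a continuous map $\U\to\R^m$.
\end{definition}
Comparison with the constants $0$ and $1$, and the identity $2\min(a,b)=a+b-|a-b|$, give
\begin{equation}\label{eq:basic}
\Big|\int\Psi w-\int w\Big|\le2\eta,\qquad \int\min(\Psi w,\Psi r)\ge\int\min(w,r)-3\eta\qquad(w,r\in\U).
\end{equation}

\begin{lemma}\label{lem:norm}
Let $\Phi$ satisfy Assumptions \ref{as:stab}--\ref{as:cons}. Let $[b,b+A]\subset[0,1]$ with $A>0$, and let $\tau\le T$ be a positive integer multiple of $\dt$. Put
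\[
\tilde\Phi w=A^{-1}\big(\Phi^{\tau/\dt}(b+Aw)-b\big),\qquad \Psi=\clip\circ\tilde\Phi,\qquad \eta_0=e^L\tau(L+\eps/A).
\]
Then $\Psi$ is an $(m,\eta_0)$-map, and $\|\Psi^jw-\tilde\Phi^jw\|_1\le2e^Lj\eta_0$ for $w\in\U$ and $j\tau\le T$.
\end{lemma}
\begin{proof}
The map $\tilde\Phi$ is $(1+\eta_0)$-Lipschitz and moves the constants in $[0,1]$ by at most $\eta_0$. Truncation preserves both properties. For $w\in\U$ we get $\|\tilde\Phi w\|_1+\|\tilde\Phi w-1\|_1\le1+3\eta_0$. Since $|y|+|y-1|=1+2\dist(y,[0,1])$, it follows that $\|\Psi w-\tilde\Phi w\|_1\le2\eta_0$. The last claim follows by telescoping, because $\tilde\Phi^i$ is $e^L$-Lipschitz for $i\tau\le T$.
\end{proof}

\subsection{The Lifted Operator}
Fix an $(m,\eta)$-map $\Psi$ with $0<\eta\le1/4$. On $\Omega=\T^d\times[0,1]$ let $\chi_w(x,\lambda)=\one_{\{\lambda<w(x)\}}$. Then $\|\chi_w-\chi_r\|_1=\|w-r\|_1$ and $\ip{\chi_w}{\chi_r}=\int\min(w,r)$.

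Divide $\Omega$ into cubes of side $1/n$, called \emph{cells}. This auxiliary grid is unrelated to the encoder, and $n$ will be taken as large as needed. The center of a cell $p$ is $(x_p,\lambda_p)$. Let $\V$ be the space of functions that are constant on cells, and let $\bchi_w\in\V$ be the cell average of $\chi_w$. Call $w$ \emph{resolved} if $\|\bchi_w-\chi_w\|_1\le\eta$. All elements of a given compact subset of $\U$ are resolved when $n$ is large. A pair $(r,r')$ is \emph{matched} if $r$ and $r'$ are resolved and $\|\Psi r-r'\|_1\le\eta$.

Linear maps on $\V$ are matrices indexed by cells. Let $\|M\|$ be the maximum, and $[M]$ the mean, of the $\ell^1$ norms of the columns of $M$. Thus $\|M\|$ is the operator norm in $L^1$, and
\begin{equation}\label{eq:mat}
|\ip{M\phi}{\phi'}|\le[M]\,\|\phi\|_\infty\|\phi'\|_\infty,\qquad [M_1MP]\le\|M_1\|\,[M]\quad\text{for doubly stochastic }P .
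\end{equation}

The next construction adapts the level-set lift of \cite{Br09}. Continuity of the encoder enters through the Borsuk--Ulam theorem, as in \cite{DHM}.

\begin{lemma}\label{lem:lift}
There is a Lipschitz map $F:\{Z\in\V:\frac12<Z<\frac{11}2\}\to\V$ with the following properties.
\begin{enumerate}[label=(\alph*)]
\item $|\int FZ-\int Z|\le C\eta$ and $\|FZ\|_2^2\le\|Z\|_2^2+C\eta$.
\item $\ip{FZ}{\bchi_{r'}}\ge\ip{Z}{\bchi_r}-36\eta$ for every matched pair $(r,r')$.
\item For almost every $Z$, $\|\nabla F(Z)\|\le1+\eta$, and there is a doubly stochastic matrix $P(Z)$, measurable in $Z$, with $[\nabla F(Z)-P(Z)]\le C\eta$.
\item For almost every $Z$ the following holds. If $\mathcal A_i$ are disjoint unions of cells with $|\mathcal A_i|\le\mu$, and $\mathcal B_i$ are disjoint unions of cells, then
\[
\sum_i\ip{P(Z)\one_{\mathcal A_i}}{\one_{\mathcal B_i}}\le12\,m\mu\eta^{-1/2}+C\eta .
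\]
\end{enumerate}
\end{lemma}
\begin{proof}
Let $g(\lambda)=\sqrt\eta\,(n\lambda-\lfloor n\lambda\rfloor-\frac12)$. This function is orthogonal to $\V$, and $\tilde Z=Z+g$ takes values in $(0,6)$. Define
\[
w_s(x)=|\{\lambda:\tilde Z(x,\lambda)>s\}|,\qquad FZ=\int_0^6\bchi_{\Psi w_s}\,ds .
\]

(a) We have $\int w_s=|\{\tilde Z>s\}|$, so the first claim follows from \eqref{eq:basic}. Also $\ip{\chi_{\Psi w_s}}{\chi_{\Psi w_t}}\le|\{\tilde Z>\max(s,t)\}|+2\eta$. Integration in $s$ and $t$ gives $\|FZ\|_2^2\le\|\tilde Z\|_2^2+72\eta$, and $\|\tilde Z\|_2^2=\|Z\|_2^2+\eta/12$.

(b) By \eqref{eq:basic},
\[
\ip{\bchi_{\Psi w_s}}{\bchi_{r'}}\ge\ip{\chi_{\Psi w_s}}{\chi_{\Psi r}}-2\eta\ge\int\min(w_s,r)-5\eta\ge\ip{\one_{\{\tilde Z>s\}}}{\bchi_r}-6\eta .
\]
Integrate in $s$ and use $\ip{g}{\bchi_r}=0$.

(c) If $\hat w_s$ corresponds to $\hat Z$, then $\int\|w_s-\hat w_s\|_1ds\le\|Z-\hat Z\|_1$. So $F$ is $(1+\eta)$-Lipschitz in $L^1$, and $K=\nabla F(Z)$ exists almost everywhere with $\|K\|\le1+\eta$. For small constants $t$ we have $F(Z+t)-FZ=t(\bchi_{\Psi1}-\bchi_{\Psi0})$. Hence the row sums of $K$ are at most $1$ and have mean at least $1-2\eta$. The negative part of $K$ therefore satisfies $[K_-]\le3\eta/2$.

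Take the positive part $K_+$, scale each row with sum greater than $1$ down to sum $1$, and divide by $1+\eta$. The resulting matrix is doubly substochastic, lies within $C\eta$ of $K$ in the norm $[\cdot]$, and has mean row sum at least $1-C\eta$. Adding the normalized outer product of its row and column deficits gives $P(Z)$.

(d) Consider $G(w)=\bchi_{\Psi(\clip w)}$ on the finite-dimensional space of functions that are constant on the grid cubes of $\T^d$. This space contains every $w_s$. The map $G$ is $2$-Lipschitz and factors through a continuous map into $\R^m$.

Let $w$ be a point of differentiability. By the Borsuk--Ulam theorem, the unit sphere of any $(m+1)$-dimensional subspace contains, for each $t>0$, a vector $h_t$ with $G(w+th_t)=G(w-th_t)$. Letting $t\to0$ shows that the subspace meets the kernel of $\nabla G(w)$ nontrivially. Thus $\operatorname{rank}\nabla G(w)\le m$. If $\|h_j\|_1\le\mu\eta^{-1/2}$ for all $j$, the matrix with entries $\ip{\nabla G(w)h_j}{\one_{\mathcal B_i}}$ has rank at most $m$ and spectral radius at most $2\mu\eta^{-1/2}$. Taking its trace,
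\begin{equation}\label{eq:trace}
\sum_i\ip{\nabla G(w)h_i}{\one_{\mathcal B_i}}\le2m\mu\eta^{-1/2}.
\end{equation}
This inequality is linear in $G$, so it holds at every point for any mollification of $G$.

For all but finitely many $s$, the derivative of $w_s$ with respect to $Z$ in the direction $\one_{\mathcal A_i}$ is
\[
h_i=\eta^{-1/2}\int_0^1\one_{\mathcal A_i}\one_{\{|Z-s|<\sqrt\eta/2\}}\,d\lambda,\qquad \|h_i\|_1\le\mu\eta^{-1/2}.
\]
Replace $G$ by a mollification in $FZ=\int_0^6G(w_s)\,ds$. Then \eqref{eq:trace} gives $\sum_i\ip{\nabla F\,\one_{\mathcal A_i}}{\one_{\mathcal B_i}}\le12m\mu\eta^{-1/2}$. When the mollification is removed, this inequality persists in the sense of distributions, hence almost everywhere. There are only finitely many families $(\mathcal A_i,\mathcal B_i)$, and replacing $\nabla F$ by $P$ costs at most $[\nabla F-P]$.
\end{proof}

Let $Z$ be random with an absolutely continuous law. A \emph{$Z$-transition} is a pair of cells $(p,p')$ in which $p$ is uniform and independent of $Z$, and $p'$ is drawn from column $p$ of $P(Z)$. Given $Z$, the cell $p'$ is also uniform. The next statement says that precise transitions require a large $m$.

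\begin{corollary}\label{cor:dim}
Let $\eta\le c$ and let $(p,p')$ be a $Z$-transition. Let $\phi,\phi'$ map cells to $\R^\ell$. Let $\mathcal G$ be a union of cells such that $|\mathcal G\cap\{|\phi-\phi(q)|\le2\ell^2\}|\le\mu$ for every cell $q$ of $\mathcal G$. If, with probability at least $1/2$, $p$ lies in $\mathcal G$ and $|\phi'(p')-\phi(p)|\le1$, then $m\ge c\sqrt\eta/\mu$.
\end{corollary}
\begin{proof}
A uniformly shifted grid of side $2\ell$ in $\R^\ell$ separates two points at distance at most $1$ with probability at most $1/2$. So for some grid, with probability at least $1/4$, $p$ lies in $\mathcal G$ and $\phi(p),\phi'(p')$ lie in the same cube. Let $Q_i$ be the cubes of this grid, and apply Lemma \ref{lem:lift}(d) to $\mathcal A_i=\mathcal G\cap\phi^{-1}(Q_i)$ and $\mathcal B_i=(\phi')^{-1}(Q_i)$.
\end{proof}

\subsection{Coordinates Carried by a Transition}
Let $(r_\alpha,r'_\alpha)$ be a measurable family of matched pairs, indexed by a probability space with measure $d\alpha$. Let $\psi(\alpha)\in\R^\ell$, $\ell\le2d+1$, have first component $1$ and satisfy $|\psi|\le2$. Define $\R^\ell$-valued functions of the cell by
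\begin{equation}\label{eq:xi}
\xi=\int\psi(\alpha)\bchi_{r_\alpha}\,d\alpha,\qquad \xi'=\int\psi(\alpha)\bchi_{r'_\alpha}\,d\alpha .
\end{equation}
Denote their first components by $y$ and $y'$. For $|a|\le1/4$ put
\[
Y_a=2+y+a\cdot\xi,\qquad Y'_a=2+y'+a\cdot\xi' .
\]
Below, $a\in\R^\ell$ is random with density proportional to $\varpi(a)=(1-16|a|^2)_+$. The variable $\zeta$ is independent of $a$ and uniform on $\{\zeta\in\V:|\zeta|\le\eta\}$. Its only role is to make laws absolutely continuous. By the symmetry of $a$,
\begin{equation}\label{eq:EY}
\E\|Y_a\|_2^2=\|2+y\|_2^2+\ell^{-1}\E|a|^2\,\|\xi\|_2^2 ,
\end{equation}
and likewise for $Y'_a$.

\begin{lemma}\label{lem:step}
Let $e\in\V$ with $|e|\le1$. Put $Z=Y_a+e+\zeta$ and $e^+=FZ-Y'_a$, and let $(p,p')$ be a $Z$-transition. There is a number $\sigma\ge0$ such that
\begin{align}
\E\|e^+\|_2^2+\sigma&\le\|e\|_2^2+\E\|Y'_a\|_2^2-\E\|Y_a\|_2^2+C\eta,\label{eq:energy}\\
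c\,\big(\E|\xi'(p')-\xi(p)|\big)^2&\le\|\xi'\|_2^2-\|\xi\|_2^2+C(\sigma+\eta).\label{eq:disp}
\end{align}
\end{lemma}
\begin{proof}
The weights $1+a\cdot\psi$ lie in $[\frac12,\frac32]$, so $Z$ is in the domain of $F$. By Lemma \ref{lem:lift}(b),
\[
\sigma_\alpha:=\ip{FZ}{\bchi_{r'_\alpha}}-\ip{Z}{\bchi_{r_\alpha}}+36\eta\ge0 .
\]
Set $\sigma=\E\int\sigma_\alpha\,d\alpha$. Together with Lemma \ref{lem:lift}(a), the lower bound on the weights gives
\[
\ip{FZ}{Y'_a}\ge\ip{Z}{Y_a}+\frac12\int\sigma_\alpha\,d\alpha-C\eta .
\]
Expanding $\|FZ-Y'_a\|_2^2$ and $\|Z-Y_a\|_2^2$, and using Lemma \ref{lem:lift}(a) and $\|Z-Y_a\|_2^2\le\|e\|_2^2+3\eta$, proves \eqref{eq:energy}.

For fixed $\zeta$, consider the Lipschitz vector field $H(a)=\ip{FZ}{\xi'}-\ip{Z}{\xi}\in\R^\ell$. It satisfies $|H|\le2\int\sigma_\alpha\,d\alpha+C\eta$. Almost surely,
\[
\dv H=\sum_i\ip{\nabla F(Z)\xi_i}{\xi'_i}-\|\xi\|_2^2 .
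\]
Since $p$ and $p'$ are conditionally uniform, Lemma \ref{lem:lift}(c) and \eqref{eq:mat} yield
\[
\E\big[|\xi'(p')-\xi(p)|^2\,\big|\,a,\zeta\big]\le\|\xi'\|_2^2-\|\xi\|_2^2-2\dv H+C\eta .
\]
Multiply by $\varpi(a)/\E\varpi$ and take expectations. Integration by parts gives $\E[\varpi\dv H]=-2\,\E[\nabla\varpi\cdot H]$, whose absolute value is at most $C(\sigma+\eta)$. The Cauchy--Schwarz inequality and $\E[1/\varpi]<\infty$ now give \eqref{eq:disp}.
\end{proof}

\section{Smooth Initial Conditions}\label{sec:smooth}
For smooth data one transition, taken at a well-chosen time, is enough. In this section the constants depend on $d,f,T,s$.

\subsection{Lower Bound}
\begin{proof}[Proof of Theorem \ref{thm:smooth}(a)]
Let $\alpha=(i,\theta)$ be uniform on $\{1,\dots,d\}\times\R/\Z$. Put $w_\alpha(x)=\cos^2\pi(x_i-\theta)$ and $A=(2\pi)^{-s}$, and let $\gamma$ be the law of $Aw_\alpha\in\K_s$. Take $\Psi$ from Lemma \ref{lem:norm} with $b=0$ and $\tau=\dt$. It is an $(m,\eta)$-map for
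\[
\eta=\eps\dt/A+\eps^2 .
\]
Let $N=\lfloor T/\dt\rfloor$. Choose $n\ge\eta^{-1/2}$ so large that all $\Psi^jw_\alpha$ with $j\le N$ are resolved. With $\mathbf e_i$ the standard basis vectors, set
\[
\psi(\alpha)=(1,e^{2\pi\mathrm i\theta}\mathbf e_i)\in\R\times\mathbb C^d,\qquad \xi^j=\int\psi(\alpha)\bchi_{\Psi^jw_\alpha}\,d\alpha .
\]
Let $\Xi^j$ be the same integral formed with $\chi$ in place of $\bchi$, and with the exact solutions $A^{-1}S_{j\dt}(Aw_\alpha)$. By \eqref{eq:char},
\[
\Xi^j(x,\lambda)=\Big(\frac2\pi\arccos\sqrt\lambda,\ \Big(\frac{2\sqrt{\lambda(1-\lambda)}}{\pi d}\,e^{2\pi\mathrm i(x_i-j\dt f_i'(A\lambda))}\Big)_{i=1}^d\Big).
\]
The accuracy of $\Phi$ and Lemma \ref{lem:norm} give $\|\xi^j-\Xi^j\|_1\le C\eps$. The moduli of the components of $\Xi^j$ do not depend on $j$. By \eqref{eq:EY}, both $\|\xi\|_2^2$ and $\E\|Y_a\|_2^2$ therefore change by at most $C\eps$ between $\xi=\xi^0$ and $\xi=\xi^N$.

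Apply Lemma \ref{lem:step} with $e=0$ to the pairs $(\Psi^jw_\alpha,\Psi^{j+1}w_\alpha)$, and sum over $j<N$. The differences in \eqref{eq:energy} and \eqref{eq:disp} telescope, and $\eps\le CN\eta$. Hence for some $j$ the corresponding transition satisfies
\[
\E|\xi^{j+1}(p')-\xi^j(p)|\le C\sqrt\eta .
\]
Let $\mathcal G$ consist of the cells that contain a point of $\T^d\times[\frac18,\frac78]$ at which $|\xi^j-\Xi^j|\le C_1\sqrt\eta$. Since $\eps\le\sqrt\eta$, Markov's inequality shows for large $C_1$ that $|\mathcal G|\ge5/8$, and that $|\xi^{j+1}(p')-\xi^j(p)|\le C_1\sqrt\eta$ with probability at least $7/8$.

On $\T^d\times[\frac18,\frac78]$ the map $\Xi^j$ has a Lipschitz inverse, uniformly in $j$. So Corollary \ref{cor:dim} applies with $\phi=\xi^j/(C_1\sqrt\eta)$, $\phi'=\xi^{j+1}/(C_1\sqrt\eta)$ and $\mu=C\eta^{(d+1)/2}$. It gives $m\ge c\eta^{-d/2}\ge c\,m_2$.
\end{proof}

\subsection{Upper Bound}
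Classical constructions attain the bound.
\begin{proof}[Proof of Theorem \ref{thm:smooth}(b)]
By \eqref{eq:char}, solutions starting in $\K_s$ have uniformly bounded second derivatives in space and time up to time $T$. In both constructions below, $\Gamma$ first truncates its input to $[0,1]^m$.

Suppose $\dt\le c_1\eps$. Use cell averages on a uniform grid whose spacing $h$ is a small multiple of $\eps$. Let $\Gamma$ be the Lax--Friedrichs scheme with the fixed viscosity coefficient $\|f'\|_\infty$ in its numerical flux. For small $c_1$ it is monotone, hence an $L^1$ contraction \cite{CT}. Its one-step error on the cell averages of the solution is at most $Ch\dt$. So the global error is at most $Ch$, and $m\le C\eps^{-d}$.

Suppose $\dt>c_1\eps$. Let $\varphi_i$ be the tensor-product hat functions on a grid of spacing $h$. Set $(Eu)_i=h^{-d}\int u\varphi_i$, $DU=\sum_iU_i\varphi_i$ and $\Gamma=E\circ S_{\dt}\circ D$. The operator $DE$ is an $L^1$ contraction that locally reproduces affine functions, so $\|DEu-u\|_1\le Ch^2\|\nabla^2u\|_\infty$. The global error is thus at most $Ch^2/\dt$. Take $h$ to be a small multiple of $\sqrt{\eps\dt}$.
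\end{proof}

Thus for small time steps the error of a contractive and consistent model is at least of order $m^{-1/d}$, however smooth the data are.

\section{Lipschitz Initial Conditions}\label{sec:lip}
In Section \ref{sec:smooth} the coordinates $\xi$ were known explicitly at the scale $\sqrt\eta$ of a transition. For Lipschitz data we use waves whose amplitude is only a fixed multiple of $\eps$. After rescaling, the model may distort these waves by a small constant, far more than $\sqrt\eta$. We must show that the values of $\xi$ are nevertheless spread out at fine scales.

\subsection{Lower Bound}
\begin{proposition}\label{prop:shift}
There are $\kappa,c>0$, depending only on $d$, with $1/\kappa$ an integer, such that the following holds. Let $k$ be a positive multiple of $1/\kappa$. Let $Rw=w(\cdot-v)$, where $v\in\R^d$ and
\[
0<\omega:=k|v|_\infty\le\tfrac12 .
\]
Let $N\ge(\kappa\omega)^{-2}$ be an integer. There is a probability measure $\gamma_0$ on the set $\mathcal L$ of $2k$-Lipschitz functions in $\U$ such that every $(m,\frac1{2N})$-map $\Psi$ with
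\begin{equation}\label{eq:follow}
\E_{w\sim\gamma_0}\|\Psi^jw-R^jw\|_1\le\kappa\qquad(1\le j\le N)
\end{equation}
has $m\ge c\,k^d/\omega$.
\end{proposition}

\begin{proof}
The constants in this proof depend only on $d$. They do not depend on $\kappa$, which is taken small. After permuting and reflecting coordinates, assume $v_1=|v|_\infty$. Put
\[
\eta=(\kappa\omega)^2,\qquad J=\Big\lfloor\frac1{2\omega}\Big\rfloor\ge\frac1{4\omega},\qquad \delta=\sqrt{J\eta},\qquad \beta=\frac1{\kappa k}.
\]
Then $\Psi$ is an $(m,\eta)$-map and $J\delta^2\le\kappa^2$.

The measure $\gamma_0$ gives equal weight to two families. The \emph{waves} are
\[
w_\alpha(x)=1-2\dist(kx_1-\alpha,\Z),\qquad \alpha\text{ uniform on }\R/\Z .
\]
They satisfy $Rw_\alpha=w_{\alpha+\omega}$. For the second family, divide $\T^d$ by a uniformly translated grid into \emph{boxes} of side $\beta$. Let $\theta$ equal $\theta_B$ on the box $B$, where the $\theta_B$ are independent and uniform on $[-1,1]$. The \emph{masks} are
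\[
\hat w_\theta(x)=\big(1-k\dist(x,\{\theta>0\})\big)_+ .
\]
Both laws are translation invariant. For $j\le J$, the function $R^j\hat w_\theta$ equals $\one_{\{\theta>0\}}$ at distance more than $C/k$ from the boundaries of the boxes. Hence
\begin{equation}\label{eq:mask}
\|R^j\hat w_\theta-\one_{\{\theta>0\}}\|_1\le C\kappa .
\end{equation}

\emph{Step 1: States that follow the translation.}
We relax the model toward the exact solution, as in nudging for data assimilation \cite{AOT}. Since $(1-\frac1N)(1+\frac1{2N})\le1-\frac1{2N}$, the contraction principle gives a continuous $W:\mathcal L\to\U$ with
\[
WRw=\big(1-\tfrac1N\big)\Psi Ww+\tfrac1N Rw .
\]
Let $\rho_j=\E\|WR^jw-\Psi^jw\|_1$ for $w\sim\gamma_0$. By \eqref{eq:follow}, $\rho_{j+1}\le(1-\frac1{2N})\rho_j+\kappa/N$. Translation invariance then gives $\rho_0\le\rho_N+\kappa\le e^{-1/2}\rho_0+2\kappa$. Therefore
\begin{equation}\label{eq:W}
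\E\|Ww-w\|_1\le6\kappa,\qquad \|\Psi Ww-WRw\|_1\le\tfrac1N\le\eta\quad\text{for all }w\in\mathcal L .
\end{equation}
Choose $n\ge\max(k,1/\omega)$ so large that the constants and all elements of the compact set $W(\mathcal L)$ are resolved.

We use \eqref{eq:xi} with the following matched pairs. With total weight $1/2$, take $(Ww_\alpha,Ww_{\alpha+\omega})$ and $\psi=(1,e^{2\pi\mathrm i\alpha})$. With total weight $1/2$, take $(b,b)$ for a uniform constant $b\in[0,1]$, and $\psi=(1,0)$. Then
\[
\xi=(y,z)\in\R\times\mathbb C,\qquad \xi'=(y,e^{-2\pi\mathrm i\omega}z).
\]
In particular, $\|\xi'\|_2=\|\xi\|_2$ and $\E\|Y'_a\|_2^2=\E\|Y_a\|_2^2$.

Each $\bchi_r$ is nonincreasing in $\lambda$, and the constants contribute $(1-\lambda_q)/2$ to $y(q)$. So any two cells with $x_q=x_{q'}$ satisfy
\begin{equation}\label{eq:vert}
|z(q)-z(q')|\le|y(q)-y(q')|,\qquad |\lambda_q-\lambda_{q'}|\le2|y(q)-y(q')| .
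\end{equation}
By \eqref{eq:W}, $z$ is within $C\kappa$ in $L^1$ of $\frac12\int e^{2\pi\mathrm i\alpha}\chi_{w_\alpha}d\alpha$. The latter has modulus $\sin(\pi\lambda)/(2\pi)$, which exceeds $0.049$ for $\lambda\in[0.1,0.9]$. Hence
\begin{equation}\label{eq:z}
|\{|z|<\tfrac1{25}\}|\le\tfrac15+C\kappa .
\end{equation}

\emph{Step 2: A particle path.}
Fix an odd $C^1$ function $\varphi$ with $\varphi(t)=t$ for $|t|\le\frac12$, $|\varphi|\le1$ and $0\le\varphi'\le1$. It satisfies
\begin{equation}\label{eq:phi}
|t-\varphi(t)|\le t^2-\varphi(t)^2,\qquad 1-\varphi'(t)\le4t^2 .
\end{equation}
Assign each cell $p$ to the box containing $x_p$, and set $\bar\theta(p)=\theta(x_p)$. Let $(a_j,\zeta_j)$ be independent copies of $(a,\zeta)$, independent of the boxes and of $\theta$. For $0\le j<J$ define
\[
e_0=\delta\bar\theta,\qquad Z_j=Y_{a_j}+e_j+\zeta_j,\qquad e_j^+=FZ_j-Y'_{a_j},\qquad e_{j+1}=\varphi(e_j^+).
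\]
Given all these variables, let $p_0,\dots,p_J$ be the Markov chain with $p_0$ uniform and transition matrices $P_j=P(Z_j)$. Every $p_j$ is conditionally uniform, so $(p_j,p_{j+1})$ is a $Z_j$-transition.

Apply Lemma \ref{lem:step} conditionally on $e_j$, and let $\bar\sigma_j$ be the expectation of the resulting $\sigma$. By \eqref{eq:energy} and \eqref{eq:phi},
\[
\E\|e_{j+1}\|_2^2+\E\|e_j^+-e_{j+1}\|_1+\bar\sigma_j\le\E\|e_j^+\|_2^2+\bar\sigma_j\le\E\|e_j\|_2^2+C\eta .
\]
Since $\|e_0\|_2^2\le\delta^2=J\eta$, summation gives
\begin{equation}\label{eq:sums}
\E\|e_j\|_2^2,\ \ \E\|e_j^+\|_2^2,\ \ \sum_{i<J}\E\|e_i^+-e_{i+1}\|_1,\ \ \sum_{i<J}\bar\sigma_i\ \le\ C\delta^2 .
\end{equation}
Let $\Delta_j=|\xi'(p_{j+1})-\xi(p_j)|$. Then \eqref{eq:disp}, \eqref{eq:sums} and the Cauchy--Schwarz inequality yield
\begin{equation}\label{eq:incr}
\sum_{j<J}\E\Delta_j\le CJ\sqrt\eta=C\kappa\omega J .
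\end{equation}
So in a typical step the particle keeps its coordinate $y$ and rotates its coordinate $z$ by $2\pi\omega$, up to an error much smaller than $\omega$.

\emph{Step 3: The particle stays in its box.}
We claim that
\begin{equation}\label{eq:local}
\mathbb P(p_j\text{ is not in the box of }p_0)\le C\kappa^{1/4}\qquad(j\le J).
\end{equation}
Let $M_j=\bchi_{WR^j\hat w_\theta}$. By \eqref{eq:mask} and \eqref{eq:W}, $\E\|M_j-\one_{\{\bar\theta>0\}}\|_2^2\le C\kappa$. Lemma \ref{lem:lift}(b) gives
\[
\ip{e_j^++Y'_{a_j}}{M_{j+1}}\ge\ip{e_j+Y_{a_j}}{M_j}-C\eta .
\]
The vector $a_j$ has mean zero and is independent of the masks, $y'=y$, and $M_j$ and $M_{j+1}$ have the same law. So the terms containing $Y$ and $Y'$ have equal expectations. Summing and using \eqref{eq:sums},
\[
\E\ip{e_j}{M_j}\ge\E\ip{e_0}{M_0}-C\delta^2 .
\]
In the same way, Lemma \ref{lem:lift}(a) gives $|\E\int e_j|\le C\delta^2$. Replacing $M_j$ and $M_0$ by $\one_{\{\bar\theta>0\}}$ costs at most $C\delta\sqrt\kappa$, by the Cauchy--Schwarz inequality. Since $\E\ip{e_0}{\one_{\{\bar\theta>0\}}}=\delta/4$ and $\delta\le\kappa$, we obtain
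\begin{equation}\label{eq:corr}
\E\ip{e_j}{\sgn\bar\theta}\ge\delta\big(\tfrac12-C\sqrt\kappa\big).
\end{equation}

Let $\one_B\in\V$ be the indicator of the cells assigned to the box $B$. The function $e_j$ is Lipschitz in $\theta_B$, and almost surely $F$ is differentiable at every $Z_i$. Hence
\[
\frac{\partial e_j}{\partial\theta_B}=\delta K_{j-1}\cdots K_0\one_B,\qquad K_i=\operatorname{diag}(\varphi'(e_i^+))\,\nabla F(Z_i).
\]
Lemma \ref{lem:lift}(c) and \eqref{eq:phi} give $\|K_i\|\le1+\eta$ and $[K_i-P_i]\le C\eta+4\|e_i^+\|_2^2$. By telescoping, \eqref{eq:mat} and \eqref{eq:sums},
\[
\E\,[K_{j-1}\cdots K_0-P_{j-1}\cdots P_0]\le(1+\eta)^J\,CJ\delta^2\le C\kappa^2 .
\]
For each $B$, apply the identity $\int_{-1}^1\sgn(t)h(t)\,dt=\int_{-1}^1(1-|t|)h'(t)\,dt$ to $h=\ip{e_j}{\one_B}$ as a function of $\theta_B$. Summing over $B$ turns \eqref{eq:corr} into
\[
\E\big[(1-|\bar\theta(p_0)|)\,\one_{\{p_j\text{ is in the box of }p_0\}}\big]\ge\tfrac12-C\sqrt\kappa .
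\]
The variable $1-|\bar\theta(p_0)|$ is uniform on $[0,1]$. Its mean is $1/2$, and its integral over an event of probability $t$ is at least $t^2/2$. This proves \eqref{eq:local}.

\emph{Step 4: The coordinates are spread out.}
In the coordinates $\xi$, particle paths are nearly horizontal by \eqref{eq:incr}, and vertical lines in $\Omega$ are transversal to them by \eqref{eq:vert}. We now count crossings. This is a discrete form of the principle that a planar measure carried by two transversal families of curves cannot concentrate \cite{ACP}.

Call an index $j<J$ \emph{regular} if $p_j$ and $p_{j+1}$ lie in the box of $p_0$, if $|z(p_j)|\ge1/25$, and if
\begin{equation}\label{eq:reg}
\sum_{i=j}^{l-1}\Delta_i\le\frac{\omega(l-j)}{25}\qquad\text{for all }j<l\le J .
\end{equation}
By a greedy choice from the left, the indices violating \eqref{eq:reg} are covered by disjoint intervals on which the mean of $\Delta_i$ exceeds $\omega/25$. So there are at most $25\sum_i\Delta_i/\omega$ of them. By \eqref{eq:z}, \eqref{eq:incr} and \eqref{eq:local}, a uniformly chosen index is regular with probability at least $\frac45-C\kappa^{1/4}\ge\frac34$.

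Fix a $1$-Lipschitz embedding $\iota:\T^d\to\R^{2d}$ with Lipschitz inverse. With $\ell=2d+3$, put
\[
\phi(p)=\Big(\frac{\xi(p)}\omega,\frac{\iota(x_p)}{2\sqrt d\,\beta}\Big),\qquad
\phi'(p)=\Big(\frac{\xi'(p)}\omega,\frac{\iota(x_p)}{2\sqrt d\,\beta}\Big),\qquad
\mathcal N(p)=\{|\phi-\phi(p)|\le2\ell^2\}.
\]
For regular $j$ we have $|\phi'(p_{j+1})-\phi(p_j)|\le1$.

Let $j<l$ be regular. Since $|e^{2\pi\mathrm it}-1|\ge4t$ on $[0,\frac12]$, condition \eqref{eq:reg} implies
\[
|y(p_l)-y(p_j)|\le\frac{\omega(l-j)}{25},\qquad |z(p_l)-z(p_j)|\ge\frac{3\omega(l-j)}{25}.
\]
Suppose that a vertical line $\{x_q\}\times[0,1]$ meets both $\mathcal N(p_j)$ and $\mathcal N(p_l)$. The first inequality in \eqref{eq:vert} then gives $3\omega(l-j)/25\le\omega(l-j)/25+C\omega$, so $l-j\le C$. Thus each vertical line meets $\mathcal N(p_j)$ for at most $C$ regular indices $j$. By the second inequality in \eqref{eq:vert}, each such intersection has length at most $C\omega$. All the lines concerned lie within distance $C\beta$ of $x_{p_0}$. Consequently
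\[
\sum_{j\text{ regular}}|\mathcal N(p_j)|\le C\beta^d\omega .
\]
Recall that $J\ge1/(4\omega)$. By Markov's inequality, with probability at least $1/2$ a uniformly chosen index $j$ is regular and satisfies $|\mathcal N(p_j)|\le\mu:=C\beta^d\omega^2$. Apply Corollary \ref{cor:dim} to $(p_j,p_{j+1})$ with this random $j$, and with $\mathcal G=\{p:|\mathcal N(p)|\le\mu\}$. We obtain
\[
m\ge\frac{c\sqrt\eta}{\beta^d\omega^2}=c\,\kappa^{d+1}\frac{k^d}{\omega}.\qedhere
\]
\end{proof}

Solutions of small amplitude are nearly translations, so the proposition applies to any nonconstant flux.

\begin{proof}[Proof of Theorem \ref{thm:lip}(a)]
Take $\kappa$ from Proposition \ref{prop:shift}. Fix $T_1\in(0,T]$ with $T_1\|f''\|_\infty\le\kappa/3$ and $2e^{2L}(L+1)T_1\le\kappa/3$. For small $\eps$ there is a multiple $k$ of $1/\kappa$ in $[\frac{\kappa}{12\eps},\frac{\kappa}{6\eps}]$. Let $A=1/(2k)$, so that $\eps/A\le\kappa/3$. Put
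\[
C_1=\frac{288}{\kappa^4T_1},\qquad V=\max_{[0,1]}|f'|_\infty,\qquad C_2=\max\{1,C_1/V^2\}.
\]
We choose a state $\bar u$ and a multiple $\tau$ of $\dt$ such that
\begin{equation}\label{eq:choice}
\tau|f'(\bar u)|_\infty^2\ge C_1\eps^2 ,
\end{equation}
and set $v=\tau f'(\bar u)$ and $\omega=k|v|_\infty$. There are two cases.
\begin{itemize}
\item If $\dt\le C_2\eps^2$, take $|f'(\bar u)|_\infty=V$ and $\tau\in[C_2\eps^2,2C_2\eps^2]$. Then $\omega\le C\eps$.
\item Otherwise $f'$ has a zero by hypothesis. Take $\tau=\dt$, and use the intermediate value theorem to get equality in \eqref{eq:choice}. Then $\omega\le C\sqrt{\dt}$.
\end{itemize}
For small $\eps$ and $\dt$ we have $\omega\le1/2$ and $\tau\le T_1$. With $N=\lfloor T_1/\tau\rfloor\ge T_1/(2\tau)$, inequality \eqref{eq:choice} gives $N(\kappa\omega)^2\ge1$.

Choose $[b,b+A]\subset[0,1]$ containing $\bar u$. Let $\gamma$ be the law of $u=b+Aw$ for $w\sim\gamma_0$. It is supported in $\K_1$ and does not depend on the model. By \eqref{eq:char}, for $j\le N$,
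\[
\|A^{-1}(S_{j\tau}u-b)-R^jw\|_\infty\le T_1\|f''\|_\infty\le\kappa/3 .
\]
Let $\Psi$ and $\tilde\Phi$ be given by Lemma \ref{lem:norm}. The choice of $T_1$ ensures that $\eta_0\le1/(2N)$ and $\|\Psi^jw-\tilde\Phi^jw\|_1\le\kappa/3$. Finally, $\mathcal E(\Phi;\gamma)\le\eps$ gives $\E\|\tilde\Phi^jw-A^{-1}(S_{j\tau}u-b)\|_1\le\kappa/3$. Thus \eqref{eq:follow} holds, and $m\ge ck^d/\omega\ge c\,m_1$.
\end{proof}

\subsection{Upper Bound}
We use Brenier's transport-collapse method \cite{Br84} with a discrete transport step. Mass moves along digital straight lines, so transversal errors do not accumulate. It passes through several stages in each cube, which reduces the longitudinal diffusion as in Erlang's method of stages; see \cite{AS}.

Let $h=1/n_0$ with $n_0\in\mathbb N$, and let $Q=\lceil\min\{\dt^{-1/2},h^{-1}\}\rceil$. Divide $\T^d$ into cubes of side $h$, and each cube into $Q$ equal slices numbered $0,\dots,Q-1$. There are $m=Qh^{-d}$ slices. In this subsection $p$ denotes a slice and $x_p$ its center. Vectors in $\R^m$ are identified with piecewise constant functions.

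\begin{lemma}\label{lem:transport}
For $|v|\le\|f'\|_\infty$ there is a random permutation of the slices with the following property. For $j\dt\le T$, let $\Sigma_j$ be the composition of $j$ independent copies. There is a random variable $\Theta\ge1$ with $\E\Theta^4\le C$ such that
\[
\dist\big(x_{\Sigma_jp},\,x_p+j\dt\,v\big)\le Ch\Theta\qquad\text{for every slice }p .
\]
\end{lemma}
\begin{proof}
For $v=0$ take the identity. Otherwise suppose, after relabeling, that $|v_1|=|v|_\infty$. Label slice number $q$ of the cube $(i_1,\dots,i_d)$ by $(r,i_2,\dots,i_d)$, where $r=Qi_1+q$ is taken modulo $Qn_0$. For $2\le\nu\le d$ put $s_\nu=\lfloor n_0v_\nu/v_1\rfloor/(Qn_0)$. The rule
\[
r\mapsto r+1,\qquad i_\nu\mapsto i_\nu+\lfloor(r+1)s_\nu\rfloor-\lfloor rs_\nu\rfloor
\]
defines a permutation, since $Qn_0s_\nu$ is an integer. For $M\in\Z$, its $M$th power displaces every slice by
\[
\frac{Mh}{Q}\,\frac{v}{v_1}+\mathcal O\Big(h+\frac{|M|h^2}{Q}\Big).
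\]
Let $b=\dt\,v_1Q/h$. Raise the permutation to a random power in $\{\lfloor b\rfloor,\lfloor b\rfloor+1\}$ with mean $b$. After $j$ steps the total power $M$ is a shifted binomial variable. Its mean is $jb$ and its variance is at most $(T/\dt)\min\{1,|b|\}\le CQ^2$. Its fourth central moment is therefore at most $CQ^4$. Take $\Theta=1+|M-jb|/Q$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:lip}(b)]
Divide $[0,1]$ into layers of equal thickness $H$, to be chosen below, with midpoints $\lambda_l$. Let $P_l$ be the doubly stochastic mean of the random permutation matrix from Lemma \ref{lem:transport} for $v=f'(\lambda_l)$. Let $E$ take averages over the slices, let $D$ be the piecewise constant decoder, and set
\[
\Gamma(U)=\sum_lP_lU_{(l)},\qquad U_{(l)}=(U-(l-1)H)_+-(U-lH)_+ .
\]
This is a ReLU network with one hidden layer. It fixes the constants in $[0,1]$ and preserves $[0,1]^m$. It is an $L^1$ contraction because $\sum_l|U_{(l)}-\hat U_{(l)}|\le|U-\hat U|$.

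Fix $u\in\K_1$ and $t=J\dt\le T$. Let $U^j=\Gamma^jEu$, so that $\Phi^Ju=DU^J$, and let $U^*(p)=S_tu(x_p)$. Define dual variables by
\[
Y_l^j=(P_l^\top)^{J-j}(U^*-\lambda_l),\qquad 0\le j\le J .
\]
Lemma \ref{lem:transport} gives a constant $C_1\ge1$, independent of $H$, such that
\begin{equation}\label{eq:dual}
|Y_l^j(p)-g^j_p(\lambda_l)|\le C_1h,\qquad g^j_p(\lambda)=S_tu\big(x_p+(J-j)\dt f'(\lambda)\big)-\lambda .
\end{equation}
The slopes of $g_p^j$ lie in $[-\frac43,-\frac23]$. For small $h$, choose $H\in[3C_1h,6C_1h]$ with $1/H$ an integer. Then $Y_l^j(p)$ is nonincreasing in $l$.

At each slice, the numbers $P_lU^j_{(l)}$ lie in $[0,H]$ and add up to $U^{j+1}$. Among all sequences with these two properties, $U^{j+1}_{(l)}$ has the largest pairing with any nonincreasing sequence. Hence
\[
\sum_l\ip{U^{j+1}_{(l)}}{Y_l^{j+1}}\ge\sum_l\ip{P_lU^j_{(l)}}{Y_l^{j+1}}=\sum_l\ip{U^j_{(l)}}{Y_l^j}.
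\]
Define $I_j=\sum_l\int\big(H(Y_l^j)_+-U^j_{(l)}Y_l^j\big)$, in which every integrand is nonnegative. We have shown that
\begin{equation}\label{eq:gap}
I_J\le I_0+H\sum_l\int\big((Y_l^J)_+-(Y_l^0)_+\big).
\end{equation}
We estimate the three terms in turn.

The function $g_p^0$ vanishes at $u(x_p)$, and $|U^0(p)-u(x_p)|\le Ch$. By \eqref{eq:dual}, the integrand in $I_0$ vanishes unless $|\lambda_l-u(x_p)|\le Ch$. In that case it is at most $Ch^2$. Thus $I_0\le Ch^2$.

For the last term, fix $l$ and let $p$ be a uniform slice, independent of $(\Sigma_J,\Theta)$. Put $X=Y_l^J(\Sigma_Jp)$ and $X_0=Y_l^0(p)=\E[X\mid p]$. Then $|X-X_0|\le Ch\Theta$, and
\[
\E X_+-\E(X_0)_+=\E\big[X_+-X\one_{\{X_0>0\}}\big]\le\E\big[|X|\one_{\{|X|\le Ch\Theta\}}\big].
\]
The slice $\Sigma_Jp$ is uniform and independent of $\Theta$. So the right side is at most $C\int|Y_l^J|\min\{1,(h/|Y_l^J|)^4\}$. At each slice the values $Y_l^J$ form an arithmetic progression with step $H$. The sum over $l$ is therefore at most $Ch$, and the last term of \eqref{eq:gap} is at most $Ch^2$.

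Finally, let $\bar\lambda$ be the midpoint of the layer containing $\lambda$. Then
\[
I_J=\int_{\T^d}\int_0^1\big((U^*-\bar\lambda)_+-\one_{\{\lambda<U^J\}}(U^*-\bar\lambda)\big)\,d\lambda\,dx .
\]
The integrand is nonnegative. It is at least $|U^*-\lambda|/2$ when $\lambda$ lies between $U^*$ and $U^J$ and $|U^*-\lambda|\ge H$. Hence
\[
\|U^J-U^*\|_2^2\le4I_J+H^2\le Ch^2 ,
\]
and so $\|\Phi^Ju-S_tu\|_1\le Ch$. Taking $h$ to be a small multiple of $\eps$ gives error at most $\eps$ with $m=Qh^{-d}\le Cm_1$.
\end{proof}

\begin{remark}
The hidden layer has width $\mathcal O(m/\eps)$. The construction is optimal in the encoding dimension. No claim is made about the number of arithmetic operations.
\end{remark}

\section{Future Work and Conclusion}\label{sec:concl}
An encoder--decoder model can keep the $L^1$ contraction of a conservation law, and Theorems \ref{thm:lip} and \ref{thm:smooth} give the encoding dimension that this requires. In both theorems the optimum is attained by a linear encoder and decoder, so nonlinear encodings bring no gain in order. Larger time steps do help. For Burgers' equation with Lipschitz data, a model that takes $N$ steps needs encoding dimension of order $\eps^{-1}\min\{\sqrt N,\eps^{-1}\}$. This gives a quantitative reason to learn steps far beyond the CFL limit.

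Three questions remain. First, for $d\ge2$ the upper bound $\eps^{-(d+1)}$ is proved only before shocks form, whereas the lower bound holds for all times. Second, for fluxes without a sonic point we have not determined the optimal dimension on Lipschitz data when $\dt\gg\eps^2$. Third, the proof uses Assumption \ref{as:cons} in an essential way in \eqref{eq:vert}, and we do not know whether the theorems hold without it.

\end{document}
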